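\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\I{\mathbf{1}}
\def\e{\epsilon}
\def\d{\delta}
\def\D{\Delta}
\def\th{\theta}
\def\df{\mathrm{d}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\toP{\stackrel{\P}{\longrightarrow}}

\title{Threshold estimation under small noise:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the threshold least squares estimator of the drift of a discretely observed process with small noise. Shimizu (2017) states that it has the same limit as the unfiltered estimator, with convergence of all moments. This is false as stated, even for Poisson noise. We prove a corrected theorem, in which the rejected increments contribute an explicit term. When the threshold is proportional to the noise level, the limit is driven by the noise with its large jumps removed. For L\'evy noise we determine, apart from two borderline cases, when the original conclusion holds. The proof rests on one pathwise inequality, which gives consistency, the rate and all moment bounds without a large deviation inequality.
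\end{abstract}

\section{Introduction}

We work on a stochastic basis $(\Omega,\F,(\F_t),\P)$ with the $\R^d$-valued solution $X$ of
\begin{equation}\label{model}
X_t=x+\int_0^t b(X_s,\th_0)\,\df s+\e Q^\e_t,\qquad Q^\e=\wt Q^\e+r_\e B^H,\qquad t\in[0,1].
\end{equation}
The unknown $\th_0$ lies in a bounded open convex set $\Theta_0\subset\R^p$ with closure $\Theta$. Here $\wt Q^\e$ is a semimartingale starting at $0$, $B^H$ is an adapted fractional Brownian motion with Hurst index $H$, and $r_\e\to0$. A Brownian term is regarded as part of $\wt Q^\e$, so we take $H\ne1/2$. The noise is assumed to approach a semimartingale $Q$:
\begin{equation}\label{Q}
\sup_{t\le1}|Q^\e_t-Q_t|\to0\quad a.s.,\qquad \e\to0.
\end{equation}
The data are the values of $X$ at $t_k=k/n$. With $\D_kX=X_{t_k}-X_{t_{k-1}}$ and a threshold $\d=\d_{n,\e}>0$, the \emph{threshold-type estimator} $\wh\th$ is any measurable minimizer over $\Theta$ of
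\[
\Phi(\th)=n\e^{-2}\sum_{k=1}^n\big|\D_kX-n^{-1}b(X_{t_{k-1}},\th)\big|^2\,\I_{\{|\D_kX|\le\d\}}.
\]
We put $\wh u=\e^{-1}(\wh\th-\th_0)$.

For inference with small Brownian noise, see Kutoyants \cite{k94} and S{\o}rensen and Uchida \cite{su03}. The unfiltered least squares estimator (LSE) is studied for L\'evy noise by Long \emph{et al.}\ \cite{lss13}, and for fractional noise by Nakajima \emph{et al.}\ \cite{nns22}. Jump filters are developed by Shimizu and Yoshida \cite{sy06} and Mancini \cite{m09}; see Kobayashi and Shimizu \cite{ks22} for small-noise jump-diffusions. The estimator above is due to Shimizu \cite{s17}. Theorems 1--3 of that paper assert, for a variable $\zeta$ recalled below and every continuous $f$ of polynomial growth, that
\[
\text{(C1)}\ \ \wh\th\toP\th_0,\qquad
\text{(C2)}\ \ \wh u\toP\zeta,\qquad
\text{(C3)}\ \ \E f(\wh u)\to\E f(\zeta).
\]

Our goal is a short proof of these results. They cannot be proved at their stated strength, because \emph{each of (C1)--(C3) can fail under the hypotheses of \cite{s17}}. The main reason is that those hypotheses make the rejection of a given increment unlikely, whereas one rejected jump is enough to change the limit of $\wh u$. A second reason is that \eqref{Q} controls neither the roughness nor the moments of $Q^\e$. We therefore prove corrected statements, under the original assumptions on the drift.

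The route taken in \cite{lss13,s17} establishes separate limits for the contrast, its gradient and its Hessian. For (C3), it then invokes the polynomial type large deviation inequality of Yoshida \cite{y11}. We instead expand the square in $\Phi(\wh\th)\le\Phi(\th_0)$ and obtain the pathwise bound \eqref{rate} on $|\wh u|$. Two lemmas suffice, only one of which is probabilistic, and no result of \cite{lss13,s17,y11} is used.

The individual devices are known. Expanding the square gives the ``basic inequality'' of least squares theory; see van de Geer \cite{vdg}. The Gronwall comparison, and the use of martingale moments to control a supremum over $\th$, are as in \cite{lss13,s17}. For the fractional term we use a dyadic form of the argument of Young \cite{y36}, whose inequality is applied to the LSE in \cite{nns22}.

Section \ref{sec:main} contains the theorems, the counterexamples, and criteria for our conditions. The theorems are proved in Section \ref{sec:proof}.

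\section{Main results}\label{sec:main}

\subsection{Notation and assumptions}

As in \cite{s17}, all limits are taken along a sequence with
\begin{equation}\label{regime}
\e\to0,\qquad n\e\to\infty,\qquad n\d\to\infty .
\end{equation}
Our notation is as follows.
\begin{itemize}
\item $\|Y\|_*=\sup_{t\le1}|Y_t|$, and $TV(Y)$ is the total variation of $Y$ on $[0,1]$.
\item $C$ is a generic constant, and $a\lesssim a'$ means $a\le Ca'$. Likewise, $R$ is a generic random variable of the form $C(1+\|Q^\e\|_*)^C$. By \eqref{Q}, $\limsup R<\infty$ a.s.
\item $\xi=O_M(a)$ means that $\xi/a$ is bounded in $L^q$ for every $q<\infty$. Such bounds can be multiplied, by H\"older's inequality.
\item $C^{k,l}_\uparrow$ is the class of functions $g(x,\th)$ whose derivatives $\nabla_x^i\nabla_\th^jg$, $i\le k$, $j\le l$, are continuous and bounded by $C(1+|x|)^C$.
\item $X^0$ solves \eqref{model} without noise. We write $g_k(\th)=g(X_{t_k},\th)$ and $g^0_t(\th)=g(X^0_t,\th)$. A dot denotes a time derivative.
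\end{itemize}
The conditions on the drift are those of \cite{s17}.
\begin{description}
\item[A1] $b(\cdot,\th)$ is Lipschitz, uniformly in $\th$.
\item[A2] $b\in C^{2,3}_\uparrow$.
\item[A3] If $\th\ne\th_0$, then $b^0_t(\th)\ne b^0_t(\th_0)$ for some $t\in[0,1]$.
\item[A4] $I:=\int_0^1\nabla_\th b^0_t(\th_0)^\top\nabla_\th b^0_t(\th_0)\,\df t$ is positive definite.
\end{description}
The limit in (C2) is $\zeta=I^{-1}\int_0^1\nabla_\th b^0_t(\th_0)^\top\df Q_t$. The remaining hypotheses of \cite{s17} are the following two, of which Q2 is imposed only for (C3).
\begin{description}
\item[Q1] For some $\gamma>0$, $\e n^{-\gamma}/\d=O(1)$ and, for each $k$,
\[
\P\Big(\sup_{t_{k-1}<t\le t_k}|Q_t-Q_{t_{k-1}}|>n^{-\gamma}\,\Big|\,\F_{t_{k-1}}\Big)=o_p(1).
\]
\item[Q2] $Q=A+M$, where $A$ has finite variation, $M$ is a local martingale, and $TV(A)$ and $[M,M]_1$ have all moments.
\end{description}
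We use conditions on $Q^\e$ itself.
\begin{description}
\item[N1] $\e r_\e^2n^{1-2H}\to0$.
\item[N2] $\wt Q^\e=A^\e+M^\e$, where $M^\e$ is a local martingale with $M^\e_0=0$, and $TV(A^\e)+[M^\e,M^\e]_1=O_M(1)$.
\item[N2$'$] For each $\kappa>0$, there is a family satisfying N2 that coincides with $\wt Q^\e$ on $[0,1]$ with probability at least $1-\kappa$, for all small $\e$.
\end{description}
Condition N1 is automatic if $H>1/2$ or $r_\e=0$. If $\wt Q^\e\equiv Q$, then N2 is Q2, and N2$'$ is automatic by Proposition \ref{prop:N}. Thus nothing has been added for a fixed semimartingale noise.

The filter enters through the set of rejected indices and two sums over it:
\[
D=\{k:|\D_kX|>\d\},\quad
J=\e^{-1}\sum_{k\in D}|\D_kX|,\quad
\Lambda=\sum_{k\in D}\nabla_\th b^0_{t_{k-1}}(\th_0)^\top\D_kQ^\e .
\]

By \eqref{regime} we may assume that $n^{-1}\le\e\le1$, $|r_\e|\le1$ and $n\d\ge1\vee2\|\dot X^0\|_*$. For $Y=X-X^0$, A1 and Gronwall's inequality give
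\begin{equation}\label{gron}
\|Y\|_*\le\e R,\qquad |Y_t-Y_s-\e(Q^\e_t-Q^\e_s)|\le\e R|t-s|.
\end{equation}
In particular,
\begin{equation}\label{incr}
|\D_kX-\e\D_kQ^\e|\le R/n .
\end{equation}

\subsection{Asymptotic behavior of the estimator}

\begin{thm}\label{thm:1}
Under A1--A3, N1 and N2$'$, if $\e J\toP0$, then $\wh\th\toP\th_0$.
\end{thm}

\begin{thm}\label{thm:2}
Under A1--A4, N1 and N2$'$, if $\e J^2\toP0$, then
\[
\wh u=\zeta-I^{-1}\Lambda+o_p(1).
\]
In this case (C2) holds if and only if $\Lambda\toP0$.
\end{thm}

\begin{thm}\label{thm:3}
Under A1--A4, N1 and N2, if $J=O_M(1)$, then $\wh u=O_M(1)$. If moreover $\wh u\toP\xi$, then $\E f(\wh u)\to\E f(\xi)$ for every continuous $f$ of polynomial growth.
\end{thm}

The conditions on $J$ hold whenever $\e/\d=O(1)$; see Proposition \ref{prop:J}. This leads to an explicit limit.

\begin{cor}\label{cor:1}
Assume A1--A4, N1, N2$'$ and $\d/\e\to a\in(0,\infty]$. Suppose that $Q$ a.s.\ has no jump of norm exactly $a$, and put $Q^{(a)}_t=Q_t-\sum_{s\le t}\D Q_s\I_{\{|\D Q_s|>a\}}$, where $\D Q_s=Q_s-Q_{s-}$. Then
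\[
\wh u\toP\zeta_a:=I^{-1}\int_0^1\nabla_\th b^0_t(\th_0)^\top\df Q^{(a)}_t .
\]
Under N2, also $\E f(\wh u)\to\E f(\zeta_a)$ for every continuous $f$ of polynomial growth.
\end{cor}

Since $\zeta_\infty=\zeta$, the case $\d/\e\to\infty$ gives (C1)--(C3), with no need for Q1. For L\'evy noise the next result shows how much of the original statement is true.

\begin{cor}\label{cor:2}
Let $Q^\e\equiv Q$ be a L\'evy process with L\'evy measure $\nu$. Assume Q1, $\d/\e\to a\in[0,\infty]$ and $\nu(|z|=a)=0$.
\begin{itemize}
\item[(i)] If $\nu(|z|>a)=0$, then (C2) holds under A1--A4, and so does (C3) if Q2 is added.
\item[(ii)] If $\nu(|z|>a)>0$ and $\d\ge\e n^{-\gamma}$, then (C2) fails for $b(x,\th)=\th$, $\th_0=0$.
\end{itemize}
\end{cor}

\begin{remark}
Corollary \ref{cor:2} leaves out two borderline cases: $\nu(|z|=a)>0$, and, in (ii), thresholds below $\e n^{-\gamma}$ by a bounded factor. Also, we do not claim that the conditions on $J$ are necessary in every model. For instance, Theorem \ref{thm:1} does not decide consistency for symmetric stable noise with a very small threshold.
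\end{remark}

\subsection{Examples and remarks}

In the examples, $d=p=1$, $\Theta=[-1,1]$ and $\th_0=0$. All of them satisfy A1--A4, \eqref{Q}, \eqref{regime} and Q1, and all but Example \ref{ex:stable} satisfy Q2. For the drift $b(x,\th)=\th$ we have $\zeta=Q_1$, and on $\{\#D<n\}$ the estimator is the projection onto $\Theta$ of
\begin{equation}\label{mean}
(1-\#D/n)^{-1}\sum_{k\notin D}\D_kX .
\end{equation}

\begin{example}[(C2) and (C3) fail]\label{ex:poisson}
Let $b=\th$, let $Q^\e\equiv Q$ be a Poisson process of rate one, and take $\e=n^{-1/2}$, $\d=\e/5$. The probability in Q1 is at most $1/n$. Every nonzero increment of $X$ is at least $\e$ and is rejected. Hence $\wh u=0$ on $\{Q_1<n\}$, while $\zeta=Q_1$. Moreover,
\[
\E|\wh u|\le\e^{-1}\P(Q_1\ge n)\le n^{-1/2}\to0,\qquad \E|\zeta|=1 .
\]
The faulty step in \cite{s17} is Lemma 7, according to which the rejected residuals sum to $o_p(\e)$. Here they sum to $\e Q_1$.
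\end{example}

\begin{example}[(C1) fails]\label{ex:stable}
Let $b=\th$, let $Q^\e\equiv Q$ be a centered $3/2$-stable process without negative jumps, and take $\e=n^{-1/4}$, $\d=n^{-3/4}$. By self-similarity, Q1 holds with $\gamma=1/2$, and $\#D/n\toP0$. As $z\to\infty$, we have $\P(Q_1>z)\sim cz^{-3/2}$ with $c>0$, and $\P(Q_1<-z)=o(z^{-3/2})$; see \cite[Property 1.2.15]{st94}. The sum in \eqref{mean} has variance at most $n\d^2\to0$, and its mean is
\[
n^{1/12}\,\E[Q_1;|Q_1|\le n^{1/6}]=-n^{1/12}\,\E[Q_1;|Q_1|>n^{1/6}]\to-3c .
\]
Thus $\wh\th\toP-(3c\wedge1)\ne\th_0$.
\end{example}

\begin{example}[N1 and N2$'$ cannot be dropped]
Let $b(x,\th)=\th x$, $X_0=1$, $Q=0$ and $\d=1$. Then $X=1+\e Q^\e$, $\zeta=0$, and eventually $D=\emptyset$. With $V=\sum_k|\D_kQ^\e|^2$, the estimator is the projection onto $\Theta$ of
\[
\frac{\sum_kX_{t_{k-1}}\D_kX}{n^{-1}\sum_kX_{t_{k-1}}^2}
=\frac{X_1^2-1-\e^2V}{2+o(1)}=\frac{o(\e)-\e^2V}{2+o(1)}\quad a.s.
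\]
So (C2) holds if and only if $\e V\toP0$. For $Q^\e=r_\e B^H$, self-similarity and the ergodic theorem give $V=r_\e^2n^{1-2H}(1+o_p(1))$, so (C2) is equivalent to N1. A related blow-up for $H<1/2$ is noted by Diehl \emph{et al.}\ \cite{dfm}. For the smooth noise $Q^\e_t=\sqrt\e\sin(\pi t/(2\e^2))$ with $n=\e^{-2}$, we have $\e V=1$, and (C2) fails with no fractional term.
\end{example}

\begin{example}[N2 cannot be replaced by Q2]
Let $b=\th$, $\d=1$ and $Q^\e_t=(2\e)^{-1}t\,\I_{\{U\le\sqrt\e\}}$, where $U$ is $\F_0$-measurable and uniform on $(0,1)$. Then $Q=0$ and $J=0$, but $\E\wh u=\e^{-1/2}/2\to\infty$.
\end{example}

\begin{remark}
The simulations in \cite{s17} use $\d=\e/5$ and $\d=\e/10$. The second parameter there is affected by symmetric $3/2$-stable noise, so the corresponding coordinate of $\zeta_a$ has variance proportional to $a^{1/2}$. Halving the threshold should therefore divide the standard deviation by $2^{1/4}\approx1.19$. For $\e=0.05$ and $n=5000$, Tables 2 and 3 of \cite{s17} give $0.1037/0.0865\approx1.20$.
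\end{remark}

\subsection{On the conditions for the noise and the filter}

Condition N2$'$ is of the type used for convergence of stochastic integrals; cf.\ Kurtz and Protter \cite{kp91}. The following criterion covers a fixed semimartingale, the stable example of \cite{s17}, and its Markovian examples with continuous coefficients.

\begin{prop}\label{prop:N}
Let $\wt Q^\e=\int_0^\cdot K^\e_{s-}\,\df L_s$, where $L$ is a fixed vector semimartingale and $K^\e$ is an adapted c\`adl\`ag matrix process with $\|K^\e\|_*=O_p(1)$. Then N2$'$ holds.
\end{prop}

\begin{proof}
We can write $L-L_0=A+M$, where $A$ has finite variation and $M$ is a local martingale with jumps bounded by one \cite[Proposition I.4.17]{js03}. Let
\[
\tau=\inf\Big\{t\le1:\int_0^t|\df A|+[M,M]_t+|K^\e_t|>N\Big\},\qquad\inf\emptyset=\infty.
\]
The processes $A^\e=\int K^\e_-\I_{[0,\tau)}\,\df A$ and $M^\e=\int K^\e_-\I_{[0,\tau]}\,\df M$ satisfy N2 with deterministic bounds. Their sum is $\wt Q^\e$ on $\{\tau=\infty\}$, and this event has probability at least $1-\kappa$ when $N$ is large.
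\end{proof}

Put $V_m=\sum_k|\D_kQ^\e|^m$. Let $m_0=2$ if $r_\e\equiv0$, and $m_0=2\vee H^{-1}$ otherwise.

\begin{prop}\label{prop:J}
Under A1, for every $m\ge1$,
\begin{equation}\label{J}
J\lesssim(\e/\d)^{m-1}(Rn^{1-m}+V_m).
\end{equation}
Hence $J=O_p((\e/\d)^{m_0-1})$ under N2$'$, and $J=O_M((\e/\d)^{m_0-1})$ under N2.
\end{prop}

\begin{proof}
For $k\in D$ we have $|\D_kX^0|\le\d/2<|\D_kX|/2$, and so
\[
|\D_kX|\le\d^{1-m}|\D_kX|^m\le2^m\d^{1-m}|\D_kY|^m .
\]
Sum over $k$ and use \eqref{gron}. The last assertion follows from Lemma \ref{lem:1} below.
\end{proof}

When $m_0=2$, Theorem \ref{thm:1} thus applies if $\d/\e^2\to\infty$, and Theorem \ref{thm:2} applies if $\d/\e^{3/2}\to\infty$. Another way to recover (C1) and (C2) is to replace the probability bound in Q1 by $\max_k|\D_kQ^\e|=o_p(n^{-\gamma})$. Then \eqref{incr} gives $\P(D=\emptyset)\to1$.

\section{Proofs}\label{sec:proof}

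\subsection{Preliminary lemmas}

We use two classical inequalities. The Burkholder--Davis--Gundy (BDG) inequality states that $\E\|M\|_*^q$ and $\E[M,M]_1^{q/2}$ are comparable, for $q\ge1$ and a local martingale starting at $0$, in discrete or continuous time. Sobolev's inequality \cite[Theorem 4.12]{af03} states that
\[
\sup_\Theta|U|^q\lesssim\int_{\Theta_0}(|U|^q+|\nabla_\th U|^q)\,\df\th,\qquad U\in C^1(\Theta),\ q>p.
\]
For a $d\times p$ matrix function $g\in C^{2,1}_\uparrow$, let
\[
T^g=\sup_{\th\in\Theta}\Big|\sum_{k=1}^n\{g_{k-1}(\th)-g^0_{t_{k-1}}(\th)\}^\top\D_kQ^\e\Big| .
\]
This is the cost of replacing $X$ by $X^0$ in the integrand. It does not involve the filter.

\begin{lemma}\label{lem:1}
Under A1 and N2,
\[
R+V_{m_0}=O_M(1),\qquad T^g=O_M(\e+\e r_\e^2n^{1-2H}).
\]
Under A1 and N2$'$, the same bounds hold with $O_p$.
\end{lemma}

\begin{proof}
The proof under N2 will not use \eqref{Q}. Since $X$ is a pathwise function of the noise, the assertion under N2$'$ then follows by passing to the coinciding family. So assume N2. By BDG and the finiteness of all moments of $\|B^H\|_*$, we have $R=O_M(1)$.

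For $0\le j\le\ell:=\lceil\log_2n\rceil$, put $h_j=2^j/n$, and let $\pi_j$ be the partition of $[0,1]$ by the points $ih_j\wedge1$, $i\ge0$. Write $v_j(Z)=(\sum_{[s,t]\in\pi_j}|Z_t-Z_s|^2)^{1/2}$. Uniformly in $j<\ell$,
\begin{equation}\label{vj}
v_j(\wt Q^\e)=O_M(1),\qquad v_j(B^H)=O_M(h_j^{H-1/2}).
\end{equation}
The first bound follows from $v_j(A^\e)\le TV(A^\e)$ and BDG. The second follows from Minkowski's inequality, since there are at most $2/h_j$ increments, each $O_M(h_j^H)$. In the same way,
\[
V_{m_0}\lesssim v_0(\wt Q^\e)^{m_0}+|r_\e|^{m_0}\sum_k|\D_kB^H|^{m_0}=O_M(1).
\]

Now put
\[
\phi_t(\th)=\e^{-1}\{g(X_t,\th)-g(X^0_t,\th)\}
=\int_0^1\nabla_xg(X^0_t+\lambda Y_t,\th)[\e^{-1}Y_t]\,\df\lambda .
\]
Then $\phi_0=0$, and \eqref{gron} gives, uniformly in $\th$,
\begin{equation}\label{phi}
|\phi_t|+|\nabla_\th\phi_t|\le R,\qquad|\phi_t-\phi_s|\le R(|t-s|+|Q^\e_t-Q^\e_s|).
\end{equation}
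In $\e^{-1}T^g=\sup_\th|\sum_k\phi_{t_{k-1}}^\top\D_kQ^\e|$, we split $Q^\e$ into its three parts.

The contribution of $A^\e$ is at most $R\cdot TV(A^\e)=O_M(1)$.

For $U(\th)=\sum_k\phi_{t_{k-1}}(\th)^\top\D_kM^\e$, apply Sobolev's inequality and then BDG to $U$ and $\nabla_\th U$. For every $q>p$ this gives
\[
\E\sup_\Theta|U|^q\lesssim\E\big[R^q[M^\e,M^\e]_1^{q/2}\big]\lesssim1 .
\]

For $B^H$, let $\Sigma_j=\sum_{[s,t]\in\pi_j}\phi_s^\top(B^H_t-B^H_s)$. We need to bound $\Sigma_0$, and $\Sigma_\ell=0$. Passing from $\pi_j$ to $\pi_{j+1}$ merges disjoint pairs of intervals $[s,w],[w,t]$, and each merger subtracts $(\phi_w-\phi_s)^\top(B^H_t-B^H_w)$. Hence $|\Sigma_j-\Sigma_{j+1}|\le v_j(\phi)v_j(B^H)$. By \eqref{vj} and \eqref{phi},
\[
|r_\e|\sup_\Theta|\Sigma_0|\le R\sum_{j<\ell}\big\{1+v_j(\wt Q^\e)+|r_\e|v_j(B^H)\big\}|r_\e|v_j(B^H)=O_M(1+\rho^2),
\]
where $\rho=|r_\e|\sum_{j<\ell}h_j^{H-1/2}$. This sum is geometric, so $\rho^2\lesssim1+r_\e^2n^{1-2H}$.
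\end{proof}

Put $\chi_k=\D_kX-n^{-1}b_{k-1}(\th_0)$ and $G(x,\th)=\int_0^1\nabla_\th b(x,\th_0+\lambda(\th-\th_0))\,\df\lambda$, so that
\begin{equation}\label{G}
b(x,\th)-b(x,\th_0)=G(x,\th)(\th-\th_0).
\end{equation}
Under A2, both $G$ and $\nabla_\th b$ belong to $C^{2,1}_\uparrow$. For $g$ equal to either one, define the following functions of $\th$:
\begin{align*}
\Gamma^g&=\frac1n\sum_{k\notin D}g_{k-1}^\top G_{k-1},&
S^g&=\frac1\e\sum_{k\notin D}g_{k-1}^\top\chi_k,\\
Z^g&=(g^0_1)^\top Q^\e_1-\int_0^1(\dot g^0_t)^\top Q^\e_t\,\df t,&
\Lambda^g&=\sum_{k\in D}(g^0_{t_{k-1}})^\top\D_kQ^\e .
\end{align*}
Finally, let
\[
\eta=\frac1{n\e}+\int_0^1\sup_{|s-t|\le1/n}|Q^\e_s-Q^\e_t|\,\df t .
\]
Clearly $\eta\le R$. The paths of $Q$ are bounded and continuous almost everywhere, so \eqref{Q} and dominated convergence give $\eta\to0$ a.s.

\begin{lemma}\label{lem:2}
Under A1 and A2, uniformly in $\th\in\Theta$,
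\begin{align}
\Big|\Gamma^g-\int_0^1(g^0_t)^\top G^0_t\,\df t\Big|&\le\e R(1+J),\label{Gam}\\
|S^g-(Z^g-\Lambda^g)|&\le T^g+R(\eta+\e J).\label{S}
\end{align}
Moreover, $Z^g-\Lambda^g$ and its $\th$-derivative are bounded by $R(1+J)$.
\end{lemma}

\begin{proof}
By definition, $\d\,\#D\le\e J$. Together with $n\d\ge1$ and \eqref{incr}, this gives
\begin{equation}\label{D}
\#D/n\le\e J,\qquad\sum_{k\in D}|\D_kQ^\e|\le J+\frac{R\,\#D}{n\e}\le RJ .
\end{equation}
The last assertion follows, since $g^0$, $\dot g^0$ and their $\th$-derivatives are bounded. So does \eqref{Gam}, since $|X_{t_{k-1}}-X^0_t|\le\e R$ for $t\in[t_{k-1},t_k]$.

For \eqref{S} we make three replacements. First, A1 and \eqref{gron} give
\[
\sum_k|\e^{-1}\chi_k-\D_kQ^\e|\lesssim\e^{-1}\sum_k\int_{t_{k-1}}^{t_k}|X_t-X_{t_{k-1}}|\,\df t\le R\eta ,
\]
so replacing $\e^{-1}\chi_k$ by $\D_kQ^\e$ in $S^g$ costs at most $R\eta$. Next, write $\sum_{k\notin D}=\sum_k-\sum_{k\in D}$ and replace $g_{k-1}$ by $g^0_{t_{k-1}}$. This costs at most $T^g$ in the first sum and, by \eqref{gron} and \eqref{D}, at most $\e RJ$ in the second, which becomes $\Lambda^g$. Lastly, summation by parts gives
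\[
\sum_k(g^0_{t_{k-1}})^\top\D_kQ^\e=(g^0_1)^\top Q^\e_1-\int_0^1(\dot g^0_t)^\top Q^\e_{\lceil nt\rceil/n}\,\df t,
\]
which is within $C\eta$ of $Z^g$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

Let $v=\wh\th-\th_0$ and $F(\th)=\int_0^1|b^0_t(\th)-b^0_t(\th_0)|^2\,\df t$. Expanding the square by means of \eqref{G}, we get
\[
0\ge\e^2\{\Phi(\wh\th)-\Phi(\th_0)\}=v^\top\Gamma^G(\wh\th)v-2\e\,v^\top S^G(\wh\th).
\]
By Lemma \ref{lem:2}, the quadratic term is within $\e R(1+J)|v|^2$ of $F(\wh\th)$, and $|S^G|\le T^G+R(1+J)$. Since $\Theta$ is bounded, $|v|^2\lesssim|v|$. Therefore
\begin{equation}\label{key}
F(\wh\th)\le\e\,|\wh\th-\th_0|\,\{R(1+J)+2T^G\}.
\end{equation}
The right-hand side tends to zero in probability, by Lemma \ref{lem:1} and the hypotheses. By A3 and continuity, $F$ is bounded away from zero outside each neighborhood of $\th_0$ in the compact set $\Theta$. Hence $\wh\th\toP\th_0$.\qed

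\subsection{Proof of Theorem \ref{thm:2}}

By \eqref{G} and A4, the ratio $F(\th)/|\th-\th_0|^2$ is bounded away from zero near $\th_0$. By A3 and compactness, the same holds on the rest of $\Theta$. Thus \eqref{key} yields the pathwise bound
\begin{equation}\label{rate}
|\wh u|\lesssim R(1+J)+T^G .
\end{equation}
In particular $|\wh u|=(1+J)O_p(1)$, and $\wh\th\in\Theta_0$ with probability tending to one.

Take $g=\nabla_\th b$. On $\{\wh\th\in\Theta_0\}$ we have $\nabla_\th\Phi(\wh\th)=0$, which by \eqref{G} reads
\[
\Gamma^g(\wh\th)\,\wh u=S^g(\wh\th).
\]
The integral in \eqref{Gam} is Lipschitz in $\th$ and equals $I$ at $\th_0$. Also $\Lambda^g(\th_0)=\Lambda$. Lemma \ref{lem:2} therefore gives
\[
|I\wh u-Z^g(\th_0)+\Lambda|\le T^g+R\eta+\e R(1+J+|\wh u|)^2\toP0 .
\]
Finally, $Z^g(\th_0)\to I\zeta$ a.s., by \eqref{Q} and integration by parts.\qed

\subsection{Proof of Theorem \ref{thm:3}}

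By Lemma \ref{lem:1}, the right-hand side of \eqref{rate} is $O_M(1)$. Hence $f(\wh u)$ is uniformly integrable.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:1}]
By Proposition \ref{prop:J}, Theorem \ref{thm:2} applies, and so does Theorem \ref{thm:3} under N2. It remains to find the limit of $\Lambda$. By \eqref{Q} and \eqref{incr},
\[
\max_k|\e^{-1}\D_kX-\D_kQ|\to0\quad a.s.
\]
If $a=\infty$, then $D$ is eventually empty. If $a<\infty$, fix a path. The largest jump of $Q^{(a)}$ has norm less than $a$, so $\limsup\max_k|\D_kQ^{(a)}|<a$. There are finitely many jumps of $Q$ of norm greater than $a$, and the increment over the interval containing such a jump converges to that jump. Hence $D$ eventually indexes exactly these intervals, and
\[
\Lambda\to\sum_{t\le1}\nabla_\th b^0_t(\th_0)^\top\D Q_t\,\I_{\{|\D Q_t|>a\}}=I(\zeta-\zeta_a)\quad a.s.\qedhere
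\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2}]
For $a>0$, apply Corollary \ref{cor:1}. In (i), $Q^{(a)}=Q$. In (ii), $\zeta-\zeta_a=Q_1-Q^{(a)}_1$. This is nonzero when exactly one jump has norm greater than $a$, an event of positive probability.

Let $a=0$. In (i), $Q_t=\mu t+\sigma W_t$ for a Brownian motion $W$, and Q1 forces $\gamma<1/2$ if $\sigma\ne0$. By \eqref{J},
\[
J=O_M\Big(\big(\e/(n\d)\big)^{m-1}+|\sigma|^mn^{\gamma(m-1)+1-m/2}\Big),
\]
and this rate tends to zero when $m$ is large. Since $|\Lambda|\le RJ$ by \eqref{D}, Theorems \ref{thm:2} and \ref{thm:3} give (i).

In (ii), Q1 and $\d\ge\e n^{-\gamma}$ give $\#D/n\toP0$. If (C2) held, then \eqref{mean}, which is valid in any dimension, would imply
\[
\sum_k\D_kQ\,\I_{\{|\D_kQ|\le\d/\e\}}\toP Q_1 .
\]
The summands are independent and bounded by $\d/\e\to0$. Every weak limit of such sums is Gaussian, possibly degenerate \cite[Chapter 15]{kal}. This contradicts $\nu\ne0$.
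\end{proof}

\end{document}
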